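\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\SPD}{\mathbb{S}_{++}^{n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Frac}{\operatorname{Frac}}
\newcommand{\pu}[1]{\{\!\{#1\}\!\}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{CLOSED-FORM GEODESICS AND DISTANCES OF HOMOGENEOUS KERNEL METRICS ON COVARIANCE MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many Riemannian metrics have been proposed for covariance matrices, yet formulas for geodesics and distances are known for only a few. We determine which kernel metrics with a real-analytic homogeneous weight have such formulas on matrices of size $n\geq4$. A formula here is any Liouvillian expression, so it may use eigendecompositions, matrix powers, exponentials, logarithms and primitives. The distance has one exactly for the log-Euclidean metric and for the Euclidean, Bures--Wasserstein and affine-invariant metrics composed with a matrix power. The exponential map has one exactly for these metrics and for the Cheeger deformations of those of degree two. In the family defined by $X^{p}LX^{q}+X^{q}LX^{p}=U$, the exponential map therefore has a closed form if and only if $p,q\in\{0,1,2\}$. Among the monotone metrics on density matrices of size $n\geq4$, only Bures and Wigner--Yanase have a closed-form distance. The Bogoliubov--Kubo--Mori distance has none already for $n=3$.
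\end{abstract}

\noindent\textbf{Index Terms---} Covariance matrices, kernel metrics, geodesics, Bures--Wasserstein, Liouvillian functions

\section{INTRODUCTION}

Covariance matrices are averaged, interpolated and optimized in medical imaging and signal processing, and their Hermitian counterparts are the states of quantum information. They form the cone $\SPD$ of symmetric positive-definite (SPD) matrices. Once this cone carries a Riemannian metric, most algorithms call on two objects. The exponential map takes a step along a geodesic, and the distance compares two matrices and defines their mean.

Most metrics in use are \emph{kernel metrics} in the sense of Hiai and Petz \cite{hiai}, given by a homogeneous function of two eigenvalues; see \cite{tp-invariant} for a survey. Explicit geodesics and distances are available for the Euclidean, log-Euclidean \cite{arsigny}, affine-invariant \cite{pennec} and Bures--Wasserstein (BW) \cite{bhatia} metrics. They carry over to the pullbacks of these metrics by matrix powers \cite{hiai,minh,tp-mixed}. Vandereycken et al.\ \cite{vandereycken} give a further metric with explicit geodesics. Among the monotone metrics of Petz \cite{petz}, the distance is known for Bures and for Wigner--Yanase \cite{gibilisco}.

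Elsewhere the results are partial. Hiai and Petz \cite{hiai} treat commuting endpoints, with a correction by Nakagawa \cite{nakagawa}. Thanwerdas and Pennec \cite{tp-mixed} solve the mixed-power-Euclidean geodesic equation for commuting data, and Jen\v{c}ov\'a \cite{jencova} bounds the monotone distances. Closest to this work, Li et al.\ \cite{li} tune a two-parameter kernel metric as a preconditioner. They step with a retraction, remarking without proof that the exponential map is usually not explicit. We know of no earlier proof that any of these missing formulas fails to exist.

\textbf{Contributions.} For $n\geq4$ we classify the real-analytic homogeneous kernel metrics whose exponential map, or whose distance, has a closed form in the sense of Liouville. This settles the question in those sizes for the family of \cite{li} and for all monotone metrics. We also give a residue test that applies for $n\geq3$. The idea of testing solvability on the variational equation of a special solution is due to Ziglin \cite{ziglin} and to Morales-Ruiz and Ramis \cite{morales}. Our weight is an unknown function, so that equation cannot be analyzed directly. We show instead that a weight outside the list either produces a logarithm in its solution or lets it degenerate to the Landau--Zener equation \cite{zener}.

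\section{THE METRICS WITH A CLOSED FORM}
\label{sec:list}

\textbf{The metric.}
Throughout, a \emph{weight} is a positive, symmetric, real-analytic function $\phi$ on $(0,\infty)^2$ that is homogeneous of some real degree $r$. We scale it so that $\phi(1,1)=1$. For $X=P\diag(d_1,\dots,d_n)P^{\top}$ with $P$ orthogonal, its kernel metric is
\begin{equation}
g^{\phi}_X(U,U)=\sum_{i,j}\frac{(P^{\top}UP)_{ij}^{2}}{\phi(d_i,d_j)} .
\label{eq:kernel}
\end{equation}
We describe it by the \emph{potential} $V$ and the \emph{profile} $f$,
\begin{equation}
V(x,y)=\frac{\phi(x,y)}{(x-y)^{2}},\qquad f(u)=V(1,e^{u}),\qquad s=1-\frac r2,\qquad E(u)=e^{2su}.
\label{eq:potential}
\end{equation}
The profile is meromorphic near $\R$, and its only real pole is at $0$, where $f(u)\sim u^{-2}$. Symmetry and homogeneity give
\begin{equation}
V(e^{u_i},e^{u_j})=e^{-2su_i}f(u_j-u_i),\qquad f(-u)=E(u)f(u).
\label{eq:sym}
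\end{equation}

\textbf{Closed forms.}
All fields have characteristic zero. We write $\overline F$ for an algebraic closure and $F\langle y\rangle$ for the differential field generated by $y$ over $F$. An extension of a differential field $F$ is \emph{Liouvillian} if it is the top of a finite chain $F=F_0\subset F_1\subset\cdots$ in which $F_j$ is algebraic over $F_{j-1}(\theta_j)$ and
\begin{equation}
\theta_j'=a_j\theta_j+b_j,\qquad a_j,b_j\in F_{j-1}.
\label{eq:step}
\end{equation}
New constants are allowed. In several variables we ask that every partial derivative of $\theta_j$ have the form \eqref{eq:step}.

A holomorphic function on a connected open set \emph{has a closed form} if, on some nonempty open subset, it belongs to a field of meromorphic functions that is Liouvillian over the rational functions. This admits roots of polynomials, exponentials and primitives. Hence it admits eigendecompositions, Sylvester solves, and matrix powers, exponentials and logarithms, nested finitely often. We apply the definition to the entries of $\Exp_X(U)$ as functions of $(X,U)$ on a connected complex neighborhood of $\{U=0\}$. For the distance, we apply it to $\dist^{2}(X,Y)$ on a connected complex neighborhood of $\{X=Y\}$.

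\begin{theorem}[Classification]
\label{thm:main}
Let $n\geq4$ and let $\phi$ be a weight.
\begin{enumerate}
\item[(i)] The exponential map of $g^{\phi}$ on $\SPD$ has a closed form if and only if $V(x,y)$ is one of
\begin{equation}
\frac{\gamma^{2}}{(x^{\gamma}-y^{\gamma})^{2}},\qquad
\frac{\gamma^{2}(x^{\gamma}+y^{\gamma})}{2(x^{\gamma}-y^{\gamma})^{2}},\qquad
\frac{\gamma^{2}x^{\gamma}y^{\gamma}}{(x^{\gamma}-y^{\gamma})^{2}}+c,\qquad
\frac{1}{(\log x-\log y)^{2}}+c,
\label{eq:list}
\end{equation}
with $\gamma\in\R\setminus\{0\}$ and $c\geq0$.
\item[(ii)] The distance has a closed form if and only if $V$ is one of \eqref{eq:list}, with $c=0$ in the last two cases.
\end{enumerate}
\end{theorem}

\textbf{The listed metrics.}
For $c=0$, the first three potentials give the pullbacks of the Euclidean, BW and affine-invariant metrics by $X\mapsto X^{\gamma}$, up to scale. The fourth gives the log-Euclidean metric. Their formulas are classical.

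Adding $c$ to $V$ replaces a weight $\phi_0$ by $\phi_0+c(x-y)^{2}$. This is a Cheeger deformation \cite{cheeger} along the action of $O(n)$. Let $\Pi$ be the momentum of $U$, defined by $g^{\phi}_X(U,\cdot)=\tr(\Pi\,\cdot)$. The geodesic Hamiltonian is that of $\phi_0$ plus $\frac c2\lVert[\Pi,X]\rVert_{\mathrm F}^{2}$. The commutator $[\Pi,X]$ is the conserved angular momentum, so the two Hamiltonian flows commute, and the second is a rotation. Thus
\begin{equation}
X(t)=e^{ct[\Pi,X]}\,X^{0}(t)\,e^{-ct[\Pi,X]},
\label{eq:cheeger}
\end{equation}
where $X^{0}(t)$ is the geodesic of $\phi_0$ with the same initial point and momentum. This proves both ``if'' statements. The converses occupy Sections~\ref{sec:jacobi} to~\ref{sec:proof}.

\section{THE ROLE OF JACOBI FIELDS}
\label{sec:jacobi}

We first turn the existence of a formula into an algebraic property of a small linear system.

\textbf{Series and flags.}
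For an algebraically closed field $C$, let $C\pu{\delta}$ be the field of Puiseux series in $\delta$, which is algebraically closed as well. We use $O(\cdot)$, $\sim$, ``bounded'' and $\lim$ in their formal sense as $\delta\to0$. Thus a series is bounded if it has no negative powers, and its limit is then its constant term.

Consider a system $Dy=Qy$ over a differential field $(F,D)$. A subspace $W$ defined over $\overline F$ is \emph{stable} if $(D-Q)W\subset W$. The system is \emph{triangular over $F$} if it has a complete flag of stable subspaces. This property survives an extension of $F$, a linear change of unknowns, and the addition of a scalar matrix to $Q$.

\begin{proposition}[Limits of triangular systems]
\label{prop:limit}
Let $D$ be a derivation of $C\pu{\delta}$ with $Dy=O(y)$ for every $y$. Define $D_*$ on $C$ by $D_*(\lim y)=\lim Dy$. Let $Dy=Qy$ be triangular over $C\pu{\delta}$.
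\begin{enumerate}
\item[(i)] If $Q$ is bounded, then $D_*y=(\lim Q)y$ is triangular over $C$.
\item[(ii)] Let $Q=\Lambda Q_0+Q_1$, where $\Lambda$ is an unbounded scalar, $Q_0$ is an integer matrix with $Q_0^{2}=-I$, and $Q_1$ is bounded. Then the system $D_*y=\frac12(I-\ii Q_0)(\lim Q_1)y$ on the $\ii$-eigenspace of $Q_0$ is triangular over $C$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a subspace $W$, let $W_*$ be the set of limits of its bounded vectors. Gaussian elimination with complete pivoting shows that $\dim W_*=\dim W$. So a complete flag has a complete flag as its limit, and (i) follows.

For (ii), put $\nabla=D-Q_1$ and $T=\Lambda^{-1}(D-Q)=\Lambda^{-1}\nabla-Q_0$. Every stable $W$ is preserved by
\[
\Lambda(T^{2}+I)=\nabla\Lambda^{-1}\nabla-(\nabla Q_0+Q_0\nabla).
\]
The first term sends bounded vectors to vectors with limit zero. Hence $W_*$ is preserved by $\nabla_*Q_0+Q_0\nabla_*$, where $\nabla_*=D_*-\lim Q_1$. On the $\ii$-eigenspace this operator equals $\ii(I-\ii Q_0)\nabla_*$, which maps that eigenspace to itself. Intersecting the limit flag with the eigenspace gives the required flag.
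\end{proof}

\begin{corollary}[Descent]
\label{cor:descent}
A system over $F$ with a fundamental matrix in a Liouvillian extension of $F$ is triangular over $F$.
\end{corollary}

\begin{proof}
The columns of the fundamental matrix give a stable flag at the top of the chain. It suffices to descend from $F(\theta)$ to $F$ when $\theta$ is transcendental and $D\theta=a\theta+b$. Embed $F(\theta)$ in $\overline F\pu{\delta}$ by $\delta=1/\theta$, with $D\delta=-a\delta-b\delta^{2}$, and apply Proposition~\ref{prop:limit}(i).
\end{proof}

\textbf{Special inputs.}
We will evaluate a formula on block-diagonal matrices, where its intermediate quantities may be singular. The next proposition shows that this does no harm. Khovanskii \cite{khovanskii} treats the corresponding problem for monodromy groups.

\begin{proposition}[Restriction to a curve]
\label{prop:restrict}
Let $\Phi$ be holomorphic on a connected open set $\mathcal U\subset\C^{N}$ and have a closed form. For every germ of a holomorphic curve $z(t)$ in $\mathcal U$, the function $\Phi(z(t))$ lies in a Liouvillian extension of $\C\langle z\rangle$. This extension can be taken inside the algebraic closure $\mathcal M$ of the field of meromorphic germs at $t=0$.
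\end{proposition}

\begin{proof}
Call a pair $F\subset G$ of algebraically closed differential fields \emph{tight} if every $y\in G$ with $y'=ay+b$ and $a,b\in F$ lies in $F$.

\emph{Step 1.} Let $F\subset G$ be tight and set $\delta'=-a_0\delta-b_0\delta^{2}$ with $a_0,b_0\in F$. We claim that $F\pu{\delta}\subset G\pu{\delta}$ is tight. Suppose $y'=ay+b$ with $a,b\in F\pu{\delta}$ and $y\notin F\pu{\delta}$. After subtracting an initial part of $y$, which changes only $b$, its leading term is $y_\nu\delta^{\nu}$ with $y_\nu\notin F$. If $a$ is unbounded, the leading term of $ay$ must cancel a term of $b$, so $y_\nu\in F$. If $a$ is bounded, the coefficient of $\delta^{\nu}$ gives $y_\nu'=(\nu a_0+\lim a)y_\nu+b_\nu$, so again $y_\nu\in F$. Both cases are contradictions.

\emph{Step 2.} Let $F\subset G$ be tight and let $H$ be Liouvillian over $F$, all inside one algebraically closed differential field. We claim that $G\cap H=F$, and argue by induction on the length of the chain. Let $\theta$ be its first generator. If $\theta\in G$, then $\theta\in F$ and the first step is trivial. Otherwise embed $\overline{G(\theta)}$ in $G\pu{\delta}$ by $\delta=1/\theta$. Then
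\[
\overline{G(\theta)}\cap F\pu{\delta}=\overline{F(\theta)} .
\]
Indeed, an element on the left satisfies a polynomial relation over $G[\theta]$, and expanding the coefficients in an $F$-basis of $G$ gives one over $F[\theta]$. By Step 1, the pair $\overline{F(\theta)}\subset\overline{G(\theta)}$ is tight. The induction hypothesis gives $G\cap H\subset G\cap\overline{F(\theta)}=F$.

\emph{Step 3.} Let $\mathcal L$ be the union of the Liouvillian extensions of $\C\langle z\rangle$ in $\mathcal M$. The pair $\mathcal L\subset\mathcal M$ is tight. By Step 1, so is the pair $F\subset G$ of iterated Puiseux fields over $\mathcal L$ and $\mathcal M$ in constants $\eta_1,\dots,\eta_N$.

The function $\Psi(t,\eta)=\Phi(z(t)+\eta)$ is holomorphic on a connected neighborhood of $\{0\}\times(\mathcal U-z(0))$. Give $F_0=\C\langle z\rangle(\eta)$ the derivation $\partial_t$. Pulling back the chain of $\Phi$ by the submersion $(t,\eta)\mapsto z(t)+\eta$ embeds $F_0\langle\Psi\rangle$ in a Liouvillian extension $H_0$ of $F_0$. Taylor expansion at $\eta=0$ embeds the same field in $G$ and sends $F_0$ into $F$. Any two extensions of a differential field embed over it in a common one. There Step 2 gives $\Psi\in G\cap FH_0=F$. So the constant term $\Phi(z(t))$ of $\Psi$ lies in $\mathcal L$.
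\end{proof}

\textbf{The geodesic equations.}
Write a curve with distinct eigenvalues as $X=P\diag(e^{u_i})P^{\top}$, and put $\dot P=P\Omega$, $w_i=\dot u_i$ and $V_{ij}=V(e^{u_i},e^{u_j})$. Then
\[
\tfrac12g^{\phi}_X(\dot X,\dot X)=\tfrac12\sum_i e^{2su_i}w_i^{2}+\sum_{i<j}\frac{\Omega_{ij}^{2}}{V_{ij}} .
\]
Let $M$ be the skew matrix with entries $M_{ij}=\Omega_{ij}/V_{ij}$. The angular momentum $PMP^{\top}=[\Pi,X]$ is conserved along geodesics. Together with the Euler--Lagrange equations for the $u_i$, this gives
\begin{equation}
\dot w_i=-sw_i^{2}-e^{-2su_i}\sum_{j\neq i}M_{ij}^{2}\,\partial_{u_i}V_{ij},\qquad
\dot M_{ij}=\sum_{l\neq i,j}M_{il}M_{lj}\,(V_{lj}-V_{il}).
\label{eq:geo}
\end{equation}
These equations have the form of a spin Calogero--Moser system \cite{gibbons} with a general pair potential.

Consider the geodesics on which $M_{12}=\ell$ and $M_{34}=m$ are constant, all other $M_{ij}$ with $i<j$ vanish, and $u_5,\dots,u_n$ are at rest. Along them, the variations $A=(A_3,A_4)$ of $(M_{13},M_{14})$ and $B=(B_3,B_4)$ of $(M_{23},M_{24})$ obey
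\begin{equation}
\begin{aligned}
\dot A&=\phantom{-}\ell\diag(\alpha_3,\alpha_4)B+mJ\diag(V_{13}-V_{34},\,V_{14}-V_{34})A,\\
\dot B&=-\ell\diag(\beta_3,\beta_4)A+mJ\diag(V_{23}-V_{34},\,V_{24}-V_{34})B,
\end{aligned}
\label{eq:four}
\end{equation}
where
\[
\alpha_j=V_{2j}-V_{12},\qquad \beta_j=V_{1j}-V_{12},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
With only three moving eigenvalues and $m=0$, we get the smaller system
\begin{equation}
\dot A_3=\ell\alpha_3B_3,\qquad \dot B_3=-\ell\beta_3A_3 .
\label{eq:three}
\end{equation}
Let $K_4$ be the field of functions generated over $\C$ by $\ell$, $m$, the $w_i$, the $e^{2su_i}$ and all derivatives $f^{(l)}(u_j-u_i)$, for distinct $i,j\leq4$. Define $K_3$ in the same way, with $i,j\leq3$ and without $m$. The time derivative along these geodesics is a derivation $D$ of each field.

\begin{proposition}[What a closed form implies]
\label{prop:reduce}
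Let $n\geq3$ and suppose that the exponential map or the distance has a closed form. Then $f$ lies in a Liouvillian extension of $\C$, and \eqref{eq:three} is triangular over $K_3$. If $n\geq4$, then \eqref{eq:four} is also triangular over $K_4$.
\end{proposition}

\begin{proof}
Partial derivatives of a function with a closed form again have one. Apply Proposition~\ref{prop:restrict} to them along $X=\diag(1,e^{u},1,\dots,1)$. The second derivatives of $\dist^{2}$ at $(X,X)$ give the metric, and so $\phi(1,e^{u})$. The second derivatives of $\Exp$ at $(X,0)$ give the Christoffel symbols. One of these is $-\frac12\partial_y\log\phi(1,y)$ at $y=e^{u}$. In either case $f$ lies in a Liouvillian extension of $\C$.

Now let $X(t)$ be a geodesic with initial data $(X_0,U_0)$ and momentum $\Pi_0$. Its Jacobi fields are combinations over $\C[t]$ of the first derivatives of $\Exp$ at $(X_0,tU_0)$. They can also be found by varying the identity
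\[
\nabla_XS(X_0,X(t))=-t\,\Pi_0,\qquad S=\tfrac12\dist^{2},
\]
because the mixed Hessian of $S$ is invertible near $\{X=Y\}$. By Proposition~\ref{prop:restrict}, under either hypothesis they lie in a Liouvillian extension of the differential field generated over $\C$ by the entries of $X(t)$.

Let $K$ be $K_3$ or $K_4$. Its generators generate a countable differential subfield $K^{\circ}$ over $\mathbb Q(s)$. Choose real initial data at which no nonzero element of $K^{\circ}$ has a zero or a pole. Evaluation along the resulting geodesic embeds $K^{\circ}$ in the field of meromorphic germs in $t$. The eigenvalues are exponentials of primitives of the $w_i$. With $P(0)=I$, the matrix $P$ consists of plane rotations through the angles $\int\ell V_{12}$ and $\int mV_{34}$. So the eigenvalues and $P$ lie in a Liouvillian extension of $K^{\circ}$. The Jacobi fields do too, since only finitely many complex constants are needed to define them.

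The initial value of $M$ can be varied freely, so every solution of \eqref{eq:three} or \eqref{eq:four} comes from a Jacobi field. It is obtained from that field and its derivative by a linear map with coefficients in the same extension. Corollary~\ref{cor:descent} now gives a stable flag over $\overline{K^{\circ}}$, and hence over $\overline K$.
\end{proof}

\section{TESTS ON THE PROFILE}
\label{sec:tests}

Triangularity over $K_3$ or $K_4$ is an algebraic property, so it can be tested in any formal limit. Put $k=\C\langle f,E\rangle$, with a prime denoting $d/du$.

\textbf{Clusters.}
Given a set of indices $\mathcal I$, substitute $u_i=u+x_i$ for $i\in\mathcal I$ and $u_i=x_i$ otherwise, and expand at $x=0$. By \eqref{eq:sym}, this embeds $K_3$ or $K_4$ in $\Frac(k[[x]])(w,\ell,m)$. The derivative $\partial_{u_i}$ becomes $\partial_{x_i}$, and the elements of $k$ are constants for $D$. Any embedding of $k$ in another field can then be applied to the coefficients.

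\textbf{Local forms.}
A \emph{local form} is a $\C$-embedding of $k$ in a Laurent series field $C((\tau^{1/N}))$, with $C$ algebraically closed, that turns $d/du$ into $d/d\tau$. We write $\tilde f(\tau)$ for the image of $f$. The image of $E$ is a nonzero constant times $e^{2s\tau}$. For example, if $f$ is meromorphic on $\C$, then its Laurent expansion at any point is a local form.

Apply a local form to the cluster $\mathcal I=\{i\}$. All generators then depend on $\tau$ and $x_i$ only through $\tau+x_i$, which we rename $x_i$. So $K_3$ and $K_4$ embed in the field obtained from $\Frac(C[[x]])(w,\ell,m)$ by adjoining the roots $(x_i-x_j)^{1/N}$, and
\begin{equation}
V_{ij}=e^{-2sx_j}\tilde f(x_i-x_j),\qquad V_{jl}=e^{-2sx_j}f(x_l-x_j)\qquad(j,l\neq i).
\label{eq:local}
\end{equation}
Here $f$ stands for its Laurent series at $0$. The $x_i-x_j$ are distinct primes of $C[[x]]$, so this Kummer extension has full degree. Its automorphisms multiply the roots independently by $N$th roots of unity and commute with the partial derivatives. We may therefore choose each root in \eqref{eq:local} freely.

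\begin{proposition}[Residue test]
\label{prop:residue}
Let \eqref{eq:three} be triangular over $K_3$. If a local form $\tilde f$ is a Laurent series in $\tau$, then $e^{s\tau}\tilde f(\tau)$ has zero residue.
\end{proposition}

\begin{proof}
A stable line is not a coordinate axis, since $\alpha_3\beta_3\neq0$. Its slope $\rho=A_3/B_3\in\overline{K_3}$ satisfies $D\rho=\ell(\alpha_3+\beta_3\rho^{2})$. Write $K_3=K'(\ell)$, where $K'$ is generated by the other generators, and expand $\rho=\sum_\nu\rho_\nu\ell^{\nu}$ in $\overline{K'}\pu{\ell}$. The slope $-1/\rho$ solves the same equation with the indices $1$ and $2$ exchanged, so we may assume that $\rho$ is bounded. We have $D=D_0+O(\ell^{2})$, where $D_0$ is the free motion $\dot u_i=w_i$, $\dot w_i=-sw_i^{2}$. The coefficients of $\ell^{0}$ and $\ell^{1}$ give
\begin{equation}
D_0\rho_0=0,\qquad D_0\rho_1=V_{23}+\rho_0^{2}V_{13}-(1+\rho_0^{2})V_{12}.
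\label{eq:rho}
\end{equation}

Use \eqref{eq:local} with $i=3$ and $N=1$. Substitute the power series in $t$ that solve the free motion, with indeterminate initial values subject only to $x_3(0)=x_2(0)$. This substitution is injective, as one sees from the lowest power of $x_3-x_2$ in a series. It embeds $\overline{K'}$ in a Puiseux field in $t$, with $D_0=d/dt$. There $\rho_0$ is constant, $V_{12}$ and $V_{13}$ are power series, and $d\rho_1/dt$ has no term in $t^{-1}$. By \eqref{eq:rho}, the form $V_{23}\,dt$ has zero residue.

Finally, $\tau=x_3-x_2$ has a simple zero at $t=0$, and $\omega=e^{s(x_2+x_3)}\dot\tau$ is a nonzero constant of the free motion. Hence $V_{23}\,dt=\omega^{-1}e^{s\tau}\tilde f(\tau)\,d\tau$.
\end{proof}

\textbf{An avoided crossing.}
The remaining tests let the third and fourth eigenvalues nearly cross. Let $C$ be algebraically closed. Let $C'$ be the algebraic closure of the field generated over $C$ by indeterminates $\xi_i$, $\zeta_i$ $(i\leq4)$, $\hat\ell$ and $\hat m$. We embed $K_4$ in $C'\pu{\delta}$ by a cluster expansion followed by a substitution
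\begin{equation}
x_i=\bar x_i+h_i\xi_i,\qquad w_i=h_i\zeta_i,\qquad \ell=\ell_0\hat\ell,\qquad m=m_0\hat m,
\label{eq:scale}
\end{equation}
where the $\bar x_i$ and the nonzero scales $h_i,\ell_0,m_0$ lie in $C\pu{\delta}$. The substitutions used below converge formally. Each is a translation followed by a rescaling of the variables, so it is injective. The derivation extends as
\[
D=\sum_i\zeta_i\,\partial_{\xi_i}+\sum_i(D\zeta_i)\,\partial_{\zeta_i},\qquad D\zeta_i=\dot w_i/h_i,
\]
with $\dot w_i$ from \eqref{eq:geo}. Put $y=\xi_3-\xi_4$ and $\Lambda=\ell\alpha_3\sqrt{\beta_3/\alpha_3}$.

\begin{proposition}[Crossing test]
\label{prop:crossing}
The system \eqref{eq:four} is not triangular over $K_4$ if such an embedding has the following properties, where $i\in\{1,2\}$ and $j\in\{3,4\}$.
\begin{enumerate}
\item[(a)] $D\zeta_i\to0$, $\Lambda$ is unbounded, and the leading coefficient of $\beta_3/\alpha_3$ lies in $C$.
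\item[(b)] $\Lambda(\alpha_4/\alpha_3-1)$ and $\Lambda(\beta_4/\beta_3-1)$ are bounded, and their sum tends to $\kappa\hat\ell y$ with $\kappa\in C\setminus\{0\}$.
\item[(c)] One of the following holds.
\begin{enumerate}
\item[(c1)] $mV_{ij}\to0$, $mV_{34}\to\hat m/y^{2}$, and both $D\zeta_3$ and $-D\zeta_4$ tend to $2\hat m^{2}/y^{3}$.
\item[(c2)] $mV_{ij}\to\hat m$, $mV_{34}\to0$, and both $D\zeta_3$ and $D\zeta_4$ tend to $0$.
\end{enumerate}
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that \eqref{eq:four} is triangular, and divide the unknown $B$ by $\sqrt{\beta_3/\alpha_3}$. By (a), the logarithmic derivative of this factor tends to zero. The system then has the form of Proposition~\ref{prop:limit}(ii), with $Q_0(A,B)=(B,-A)$. We use $A$ as a coordinate on the eigenspace $B=\ii A$, write a dot for $D_*$, and subtract a scalar matrix. This shows that
\begin{equation}
\dot A=(\mu y\sigma+\omega J)A,\qquad \sigma=\diag(1,-1),\quad \mu=-\ii\kappa\hat\ell/4,
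\label{eq:avg}
\end{equation}
is triangular over $C'$. Here $\omega=-\hat m/y^{2}$ in case (c1) and $\omega=\hat m$ in case (c2). We bring both cases to the Landau--Zener form
\begin{equation}
\dot z=(\mu vt\,\sigma+bJ)z,\qquad \dot t=1,\quad \dot v=\dot b=0 .
\label{eq:lz}
\end{equation}

In case (c2), take $v=\dot y$, $t=y/v$, $b=\hat m$ and $z=A$.

In case (c1) we have $\ddot y=4\hat m^{2}/y^{3}$. Take
\[
v^{2}=\dot y^{2}+4\hat m^{2}/y^{2},\qquad t=y\dot y/v^{2},\qquad \eta=-2\hat m/v,\qquad \chi^{2}=(vt+\ii\eta)/y .
\]
Then $y^{2}=v^{2}t^{2}+\eta^{2}$ and $\dot\chi=-\ii\omega\chi$. The unknowns $\psi_\pm=\chi^{\mp1}(A_3\pm\ii A_4)$ satisfy $\dot\psi_\pm=\mu(vt\mp\ii\eta)\psi_\mp$. So $z=(\psi_++\psi_-,\,\psi_+-\psi_-)$ solves \eqref{eq:lz} with $b=\ii\mu\eta$.

In both cases $\xi_1$, $\xi_2$ and $\xi_3+\xi_4$ are affine in $t$. Hence $C'$ is algebraic over $C''(t)$, where $C''$ is its field of constants. In the variable $x=\sqrt{\mu v}\,t$, the first component of \eqref{eq:lz} obeys Weber's equation $d^{2}z_1/dx^{2}=(x^{2}+\lambda)z_1$. The parameter $\lambda=1-b^{2}/(\mu v)$ depends on $\hat\ell$, so it is not an integer. A stable line gives a solution $\rho$, algebraic over $C''(x)$, of
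\[
d\rho/dx+\rho^{2}=x^{2}+\lambda .
\]
This is classically impossible \cite{kovacic}, and we recall why. At a finite point, every branch of $\rho$ has at most a simple pole, of residue $1$, and is the logarithmic derivative of a power series solution. So $\rho$ is unramified over the affine line, and hence rational. At infinity $\rho=\pm x+(\pm\lambda-1)/(2x)+\cdots$. Thus $(\pm\lambda-1)/2$ is the number of finite poles, and $\lambda$ is an integer.
\end{proof}

\begin{corollary}[Only one kind of pole]
\label{cor:poles}
Let \eqref{eq:three} and \eqref{eq:four} be triangular over $K_3$ and $K_4$. Then every local form $\tilde f$ is a Laurent series in $\tau$. If it has a pole, it equals the Laurent series of $f$ at $0$.
\end{corollary}

\begin{proof}
Enlarge the coefficient field $C$ of the local form to $C\pu{\epsilon}$. For an integer $b\geq2$, use \eqref{eq:scale} with
\[
\bar x=(\delta,\epsilon,0,0),\quad h_1=h_2=\delta^{5/4},\quad h_3=h_4=h=\delta^{b/2+1/4},\quad \ell_0=\delta^{3/4},\quad m_0=h^{2}.
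\]
We apply this twice to \eqref{eq:local}. Each time, $V_{1j}$ is $(x_1-x_j)^{-b}$ times a unit power series, and $V_{12}$ and $V_{2j}$ are regular at $x=(0,\epsilon,0,0)$. The expressions for $j=3$ and $j=4$ differ only in the name of the variable.

We claim that in this situation $\alpha_3\to0$. Suppose not. Then $\Lambda$ has order $\delta^{3/4-b/2}$ and is unbounded. Also $D\zeta_1,D\zeta_2=O(\ell_0^{2}/h_1)=O(\delta^{1/4})$, so (a) holds. Next,
\[
\alpha_4/\alpha_3-1=O(h),\qquad \beta_4/\beta_3-1\sim-bhy/\delta .
\]
Since $\Lambda h$ has order $\delta$, this gives (b). Finally $mV_{ij}=O(\delta^{1/2})$ and $V_{34}\sim(hy)^{-2}$, so \eqref{eq:geo} gives (c1). This contradicts Proposition~\ref{prop:crossing} and proves the claim.

First take $\mathcal I=\{2\}$, so that $b=2$. Choose the roots of $x_2-x_3$ and $x_2-x_4$ to tend to $\varpi\epsilon^{1/N}$, with $\varpi$ a primitive $N$th root of unity, and the root of $x_2-x_1$ to tend to $\epsilon^{1/N}$. The claim says that $\tilde f(\epsilon)$ is unchanged by $\epsilon^{1/N}\mapsto\varpi\epsilon^{1/N}$. So $\tilde f$ is a Laurent series, and we may take $N=1$.

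If $\tilde f$ has a pole, its order $b$ is at least $2$ by Proposition~\ref{prop:residue}. Now take $\mathcal I=\{1\}$. Then $\alpha_3$ tends to $e^{-2s\epsilon}\bigl(f(-\epsilon)-\tilde f(-\epsilon)\bigr)$, so the claim gives $\tilde f=f$.
\end{proof}

\begin{corollary}[No growth]
\label{cor:growth}
Let \eqref{eq:four} be triangular over $K_4$. Suppose that $k$ is embedded over $\C$ in $C((\delta))$, with $C$ algebraically closed, and that $g'=O(g)$ for every $g\in k$. Then $f'$ is bounded.
\end{corollary}

\begin{proof}
Suppose that $f'$ has order $\delta^{-b}$ with $b>0$. Choose $h=\delta^{\nu}$, with $\nu$ rational and $0<\nu<b/4$, so that $Eh^{2}f$ either tends to zero or is unbounded. Use the cluster $\mathcal I=\{3,4\}$. Its expansions have coefficients whose $\delta$-exponents are bounded below, so \eqref{eq:scale} converges for
\[
\bar x=(0,h,0,0),\qquad h_1=h_2=h^{2},\qquad h_3=h_4=h,\qquad \ell_0=1/(hf').
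\]
For $i\in\{1,2\}$ and $j\in\{3,4\}$ we get
\[
V_{ij}=e^{-2sx_i}\sum_{l\geq0}f^{(l)}\,\frac{(x_j-x_i)^{l}}{l!}\sim f,\qquad V_{12}\sim h^{-2},\qquad V_{34}\sim E^{-1}(hy)^{-2}.
\]
Since $f'=O(f)$, we have $\alpha_j\sim\beta_j\sim f$, and $\Lambda\sim\ell f$ is unbounded. Also $D\zeta_i=O(h^{2})+O(h^{-7}f'^{-2})\to0$. So (a) holds. All higher derivatives of $f$ are $O(f')$, so $\alpha_4-\alpha_3\sim\beta_4-\beta_3\sim-f'hy$. This gives (b) with $\kappa=-2$.

If $Eh^{2}f\to0$, the choice $m_0=Eh^{2}$ gives (c1). Otherwise take $m_0=1/f$. Then $mV_{34}=O((Eh^{2}f)^{-1})$ and $D\zeta_j=O(h)+O((Eh^{2}f)^{-2})$, which gives (c2). Either case contradicts Proposition~\ref{prop:crossing}.
\end{proof}

\section{PROOF OF THE CLASSIFICATION}
\label{sec:proof}

Corollaries~\ref{cor:poles} and~\ref{cor:growth} complement each other. At a place of a function field in one variable, one of them always applies.

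\begin{proposition}[Two kinds of place]
\label{prop:places}
Let $F\supset\C$ be an algebraically closed differential field. Let $G\supset k$ be a differential extension of $F$ that is a function field in one variable over $F$. Let $G\subset F((\delta))$ be its completion at a place, with uniformizer $\delta\in G$. Then either $g'=O(g)$ for every $g\in G$, or $F((\delta))=C((\tau^{1/N}))$ in such a way that the inclusion of $k$ is a local form.
\end{proposition}

\begin{proof}
The derivation acts on $F((\delta))$ through the coefficients and through $\delta$. If $\delta'=O(\delta)$, the first alternative holds. Otherwise $\delta'\sim a\delta^{1-N}$ with $a\neq0$ and $N\geq1$. Then $(b\delta^{j})'\sim jab\,\delta^{j-N}$ for $j\neq0$ and $b\in F\setminus\{0\}$. By successive approximation, every bounded series has a primitive that is $O(\delta^{N})$. So there is a $\tau$ of order $\delta^{N}$ with $\tau'=1$, and every element of $F$ is the limit of a constant. The constants therefore form a coefficient field $C\cong F$, the root $\tau^{1/N}$ is a uniformizer, and the derivation is $d/d\tau$.
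\end{proof}

\begin{proposition}[Necessity of the list]
\label{prop:necessity}
Let $n\geq4$. If the exponential map or the distance has a closed form, then $V$ is one of \eqref{eq:list}.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:reduce}, Corollaries~\ref{cor:poles} and~\ref{cor:growth} apply.

\emph{The profile is algebraic over $\C\langle f',E\rangle$.} Otherwise $f\mapsto f+1$ defines a differential automorphism of $k$. Followed by Laurent expansion at $0$, it gives the local form $\tilde f=f+1$. This contradicts Corollary~\ref{cor:poles}.

\emph{The derivative $f'$ is algebraic over $\C(f)$.} By Proposition~\ref{prop:reduce}, there is a Liouvillian chain $\C=F_0\subset F_1\subset\cdots$ of algebraically closed fields that contains $f$. We may assume $E\in F_1$. Let $j\geq1$ be the first index with $f'\in F_j$, and put $F=F_{j-1}$. By the previous step, $k\subset F_j$. So $G=F(f,f',f'',E)$ is a differential function field in one variable over $F$.

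Choose a place of $G$ at which $f'$ has a pole. Corollary~\ref{cor:growth} excludes the first alternative of Proposition~\ref{prop:places}, so the place gives a local form. This form has a pole, and hence equals the Laurent series of $f$ at $0$. Therefore $f'$ is a Laurent series in $f^{-1/2}$ with coefficients in $\C$. It also satisfies a polynomial relation over $F[f]$. Expanding that relation in a $\C$-basis of $F$ gives one over $\C[f]$.

\emph{A holomorphic vector field.} Now $\C(f,f')$ is the function field of a compact Riemann surface $\mathcal C$, on which $d/du$ is a nonzero meromorphic vector field. Let $o\in\mathcal C$ be the point given by the order of vanishing at $u=0$. Take $F=\C$ if $E$ is algebraic over $\C(f)$, and $F=\overline{\C(E)}$ otherwise. Every point of $\mathcal C$ lies below a place of $G=F(f,f',E)$ over $F$. Let $z\in\C(f,f')$ be a local coordinate vanishing at that point, and apply Proposition~\ref{prop:places}.

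In the first alternative, $z'=O(z)$. The vector field vanishes at the point, and $f'$ is regular there by Corollary~\ref{cor:growth}. In the second, Corollary~\ref{cor:poles} makes $z$ a power series in $\tau$. Then $z'$ is bounded and $z'/z$ is not, so the vector field is regular and nonzero at the point. The same corollary shows that $f$ is regular there unless the point is $o$.

So the vector field is holomorphic. Hence $\mathcal C$ is a torus, or a sphere on which the field has one double zero or two simple zeros. In each case $f$ extends meromorphically to $\C$. Its set of poles is invariant under conjugation and meets $\R$ only at $0$.

\emph{Torus.} The poles of $f$ form a lattice. A lattice invariant under conjugation contains a nonzero real number, so this case does not occur.

\emph{One double zero.} Here $f$ is rational in $u$, its only finite pole is $0$, and $f'$ is regular at infinity. So $f=u^{-2}+a u^{-1}+c+bu$. By \eqref{eq:sym}, $E$ is rational. Hence $s=0$, $f$ is even, and $f=u^{-2}+c$.

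\emph{Two simple zeros.} Here $f$ is rational in $z=e^{\gamma u}$ for some $\gamma\in\C\setminus\{0\}$. Since $f'=\gamma z\,df/dz$ is regular at $z=0$ and $z=\infty$, so is $f$. Thus
\[
f=\frac{R(z)}{(z-1)^{2}},\qquad \deg R\leq2,\qquad R(1)=\gamma^{2}.
\]
The poles form the set $(2\pi\ii/\gamma)\Z$, which forces $\gamma$ to be real. By \eqref{eq:sym}, $z^{2}R(1/z)=z^{j}R(z)$ with $j=2s/\gamma$, so $j$ is an integer. Changing the sign of $\gamma$ if needed, we may assume $j\geq0$. The only solutions are
\[
R=\gamma^{2}\quad(j=2),\qquad R=\tfrac12\gamma^{2}(1+z)\quad(j=1),\qquad R=\gamma^{2}z+c(z-1)^{2}\quad(j=0).
\]
These profiles, together with $u^{-2}+c$, are those of \eqref{eq:list}. Positivity of $f$ as $u\to\infty$ gives $c\geq0$.
\end{proof}

\textbf{The distance of a deformed metric.}
It remains to exclude $c>0$ in Theorem~\ref{thm:main}(ii). Finding the geodesic between two points then contains Kepler's equation, whose insolvability in finite terms goes back to Liouville \cite{ritt}, or a hyperbolic version of it.

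We use the following case of a theorem of Rosenlicht \cite[Theorem~2]{rosenlicht}. Let $F$ be an algebraically closed differential field, let $\theta$ be transcendental over $F$, and let $\overline{F(\theta)}$ be a differential extension with the same constants. Suppose that $y,z\in\overline{F(\theta)}$ satisfy $y'/y=z'$. If $\theta'\in F$, then $y\in F$ and $z-\lambda\theta\in F$ for some constant $\lambda$. If $\theta'/\theta\in F$, then $z\in F$.

\begin{proposition}[No distance formula for $c>0$]
\label{prop:kepler}
Let $n\geq2$ and let $V$ be the third or fourth potential of \eqref{eq:list}, with $c>0$. Then the distance has no closed form.
\end{proposition}

\begin{proof}
Suppose that it has one. For diagonal $X$, let $Y(t)$ be the conjugate of $X$ by $e^{tJ/2}\oplus I$. By Proposition~\ref{prop:restrict}, $S(t)=\frac12\dist^{2}(X,Y(t))$ lies in a Liouvillian extension of $\C(t)$. In the third case, $X\mapsto X^{\gamma}$ commutes with rotations and is a homothety onto the metric with parameters $(1,c/\gamma^{2})$. So we may assume $\gamma=1$.

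Take $X=\diag(e,e^{-1},1,\dots,1)$. In the metric with $c=0$ we have $\frac12\dist^{2}(X,Y(\vartheta))=\Delta(\vartheta)^{2}$, where
\[
\sinh\frac\Delta2=\sinh(1)\sin\frac\vartheta2\quad\text{(third case)},\qquad \Delta=2\sin\frac\vartheta2\quad\text{(fourth case)}.
\]
By the first variation formula, the connecting geodesic has angular momentum $\ell J\oplus0$ with $\ell=2\Delta\,d\Delta/d\vartheta$. By \eqref{eq:cheeger}, the deformed geodesic with the same momentum ends at $Y(t)$, where
\begin{equation}
t=\vartheta+2c\ell=\vartheta+g\Delta,\qquad g=4c\,d\Delta/d\vartheta .
\label{eq:kepler}
\end{equation}
The first variation formula also gives $S'(t)=\ell$. So $\vartheta=t-2cS'(t)$ is Liouvillian over $\C(t)$, and so are $e^{\ii\vartheta}$, $\Delta$ and $e^{\Delta}$. On a small disc, the chain can be realized by meromorphic functions, and each step \eqref{eq:step} splits into an exponential and a primitive. The constants are then $\C$ throughout. We descend this chain, from $\overline{F(\theta)}$ to an algebraically closed $F$ containing $t$.

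In the fourth case, \eqref{eq:kepler} reads $t=\vartheta+4c\sin\vartheta$. Rosenlicht's theorem puts one of $\vartheta$ and $e^{\ii\vartheta}$ in $F$, and this equation puts the other there.

In the third case, $g$ and $e^{\Delta}$ are nonconstant algebraic functions of $e^{\ii\vartheta}$. If $\theta'/\theta\in F$, then $\vartheta,\Delta\in F$. So $g\in F$ by \eqref{eq:kepler}, and hence $e^{\ii\vartheta},e^{\Delta}\in F$. If $\theta'\in F$, then $e^{\ii\vartheta},e^{\Delta},g\in F$, while $\vartheta-\lambda_1\theta$ and $\Delta-\lambda_2\theta$ lie in $F$ for constants $\lambda_1,\lambda_2$. Now \eqref{eq:kepler} gives $\lambda_1+g\lambda_2=0$. Since $g$ is not constant, $\lambda_1=\lambda_2=0$, and all four functions lie in $F$.

In both cases $\vartheta$ and $e^{\ii\vartheta}$ end up algebraic over $\C(t)$. As $\vartheta$ is not constant, this contradicts the transcendence of the exponential function.
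\end{proof}

Propositions~\ref{prop:necessity} and~\ref{prop:kepler} complete the proof of Theorem~\ref{thm:main}.

\section{CONSEQUENCES FOR NAMED METRICS}
\label{sec:named}

\textbf{The two-parameter family.}
The metric of \cite{li} is defined through the equation $X^{p}LX^{q}+X^{q}LX^{p}=U$. Up to scale, its weight is $\frac12(x^{p}y^{q}+x^{q}y^{p})$, so
\begin{equation}
e^{su}f(u)=\frac{\cosh((p-q)u/2)}{4\sinh^{2}(u/2)} .
\label{eq:pq}
\end{equation}

\begin{corollary}[Members with a closed form]
\label{cor:pq}
Let $n\geq4$ and $p,q\in\R$. The exponential map of the member $(p,q)$ has a closed form if and only if $p,q\in\{0,1,2\}$. Its distance has one if and only if, in addition, $\{p,q\}\neq\{0,2\}$.
\end{corollary}

\begin{proof}
The numerator of \eqref{eq:pq} has no multiple zeros, so the poles of $f$ are exactly $2\pi\ii\Z$. A match with \eqref{eq:list} must therefore use one of the first three potentials, with $\gamma=\pm1$. The resulting weights are
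\[
1,\qquad x^{2}y^{2},\qquad \tfrac12(x+y),\qquad \tfrac12xy(x+y),\qquad xy+c(x-y)^{2}.
\]
The members among them, with $p\geq q$, are $(0,0)$, $(2,2)$, $(1,0)$, $(2,1)$, $(1,1)$ and $(2,0)$. Only the last has $c>0$, namely $c=\frac12$.
\end{proof}

For the member $(2,0)$, formula \eqref{eq:cheeger} becomes
\[
\Exp_X(U)=GXG^{\top},\qquad G=e^{LX-XL}e^{XL},\qquad X^{2}L+LX^{2}=U .
\]
This recovers the full-rank case of the geodesics of \cite{vandereycken}. Proposition~\ref{prop:kepler} shows that no distance formula accompanies them.

\textbf{Size three.}
The residue test needs only three eigenvalues, and it already covers several standard metrics. The mixed-power-Euclidean metric \cite{tp-mixed} with parameters $(\alpha,\beta)$ has
\begin{equation}
e^{su}f(u)=\frac{\alpha\beta}{4\sinh(\alpha u/2)\sinh(\beta u/2)},
\label{eq:mpe}
\end{equation}
read as a limit when a parameter is zero. The line $\alpha+\beta=1$ gives the Wigner--Yanase--Dyson metrics. It contains the Wigner--Yanase metric at $(\frac12,\frac12)$, the Bogoliubov--Kubo--Mori (BKM) metric at $(1,0)$, and the right-logarithmic-derivative metric, of weight $2xy/(x+y)$, at $(2,-1)$.

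\begin{corollary}[Obstruction for $n\geq3$]
\label{cor:three}
Let $n\geq3$. If $f$ extends meromorphically to $\C$ and $e^{su}f(u)$ has a nonzero residue, then neither the exponential map nor the distance has a closed form. This applies to the members $(p,q)$ with $p-q\notin\Z$ and to the mixed-power-Euclidean metrics with $|\alpha|\neq|\beta|$.
\end{corollary}

\begin{proof}
Apply Propositions~\ref{prop:reduce} and~\ref{prop:residue} to the Laurent expansion at that pole. The residue of \eqref{eq:pq} at $2\pi\ii$ is $\frac{\ii}{2}(p-q)\sin\pi(p-q)$. If $|\alpha|>|\beta|$, then \eqref{eq:mpe} has a simple pole at $2\pi\ii/\alpha$.
\end{proof}

\textbf{Density matrices.}
Formula \eqref{eq:kernel}, with squared moduli, also defines a metric on Hermitian positive-definite matrices. By the theorem of Petz \cite{petz}, each monotone metric on the invertible density matrices is the restriction to trace one of such a metric. Its weight has degree one and comes from an operator monotone function, so it is real-analytic.

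\begin{corollary}[Monotone metrics]
\label{cor:quantum}
For $n\geq4$, a monotone metric on $n\times n$ density matrices has a closed-form distance if and only if it is a multiple of the Bures or the Wigner--Yanase metric. For the Wigner--Yanase--Dyson metrics other than Wigner--Yanase, and in particular for BKM, the distance has no closed form for any $n\geq3$.
\end{corollary}

\begin{proof}
In degree one, the metric on all positive matrices is a cone over the metric on those of trace one. If $\dist_1$ is the distance of the latter, then for nearby points
\[
\dist^{2}(X,Y)=4\tr X+4\tr Y-8\sqrt{\tr X\,\tr Y}\,\cos\Bigl(\tfrac12\dist_1\Bigl(\frac{X}{\tr X},\frac{Y}{\tr Y}\Bigr)\Bigr).
\]
So a closed form for $\dist_1$ gives one for $\dist$. The real matrices are totally geodesic, being the fixed set of complex conjugation. Proposition~\ref{prop:restrict} applies to curves of real matrices as to any others. Hence the proof of Proposition~\ref{prop:reduce} goes through, and with it Proposition~\ref{prop:necessity} and Corollary~\ref{cor:three}. The weights of degree one in \eqref{eq:list} are $\frac12(x+y)$ and $\frac14(\sqrt x+\sqrt y)^{2}$. These are Bures and Wigner--Yanase, whose distances are explicit \cite{gibilisco,jencova}.
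\end{proof}

Table~\ref{tab:named} collects these results.

\begin{table}[ht]
\centering
\caption{Existence of a closed form on $\SPD$. Each negative entry shows the sizes for which it is proved. Members of the two-parameter family are listed with $p\geq q$.}
\label{tab:named}
\begin{tabular}{@{}lcc@{}}
\toprule
metric & exponential map & distance \\
\midrule
members $(0,0)$, $(1,0)$, $(1,1)$, $(2,1)$, $(2,2)$ & yes & yes \\
member $(2,0)$ & yes & no $(n\geq2)$ \\
members with $p-q\notin\Z$ & no $(n\geq3)$ & no $(n\geq3)$ \\
all other members & no $(n\geq4)$ & no $(n\geq4)$ \\
\midrule
mixed-power-Euclidean, $|\alpha|=|\beta|$ & yes & yes \\
mixed-power-Euclidean, $|\alpha|\neq|\beta|$, including BKM & no $(n\geq3)$ & no $(n\geq3)$ \\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSION}

For matrices of size at least four, a real-analytic homogeneous kernel metric has a Liouvillian distance only if it is log-Euclidean or a power pullback of the Euclidean, BW or affine-invariant metric. For the exponential map, the only additions are the Cheeger deformations in degree two. In the family of \cite{li}, six metrics have a closed-form exponential map, so a tuned member generally calls for a retraction or for numerical integration. The classification does not cover sizes two and three, where we have only Proposition~\ref{prop:kepler} and Corollary~\ref{cor:three}. It also leaves open the weights that are not homogeneous.

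\end{document}
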